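# A MAXIMUM FLOW IN $O(n^2)$ EXPECTED OPERATIONS FOR POLYNOMIALLY BOUNDED INTEGER CAPACITIES

Claude

*Autonomous unpublished manuscript*

A randomized algorithm is given that finds a maximum flow in a directed network with $n$ vertices and integer arc capacities at most $C$ in $O(n^2(1+\log_n C))$ expected operations. When $C$ is polynomial in $n$, the bound is $O(n^2)$, which is optimal.

**1.** A network is a directed graph $G=[V;E]$ with $n$ vertices and $m$ arcs, at most one for each ordered pair, together with capacities $c(e)\ge0$, a source $s$ and a sink $t$. For a function $f$ on the arcs, $\operatorname{Div}f(v)$ is the outflow from $v$ minus the inflow. For $A\subseteq E$, let $F(A)$ be the largest value of a flow that uses only arcs of $A$. We write $a_+=\max(a,0)$.

Karzanov [1], building on Dinic [2], found a maximum flow in $O(n^3)$ operations. For real capacities this was lowered to $O(n^3/\log n)$ [3] and $O(nm)$ [4]; see also [5]. For polynomially bounded integer capacities the known bounds include $(m+n^{3/2})\log^{O(1)}n$ [6], $m^{1+o(1)}$ [7, 8], a combinatorial $n^2\log^{O(1)}n$ [9], and Wice's recent $m\log^{O(1)}n$ [10]. On dense networks each of these exceeds $n^2$ by an unbounded factor. We remove that factor.

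**Theorem 1.** *Let the capacities be integers in $[0,C]$. A Las Vegas algorithm finds a maximum flow and a minimum cut in $O(n^2(1+\log_n C))$ expected operations on words of $O(\log nC)$ bits.*

Order $n^2$ is necessary, since the flow value can equal the number of ones among $\Omega(n^2)$ zero-one capacities. Unlike [1], the theorem uses randomness and is not strongly polynomial. For arbitrary real capacities we obtain only an approximation (end of §4). The constants are very large.

Two published results are used.

**T1** [8]. An integral maximum flow for polynomially bounded integer capacities can be found deterministically in $m^{1+o(1)}$ operations.

**T2** [11, §3]. For some $\omega_0=m^{o(1)}$ there is a deterministic structure that holds a graph with at most $m$ arcs, lengths $\ell>0$, gradients $g$, and an implicitly stored flow. The numbers $\ell,1/\ell,|g|$ are polynomially bounded. Arcs may be inserted, and lengths and gradients changed. For fixed parameters $\vartheta,\varepsilon_0>0$, a call does one of two things:

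- it adds to the flow a circulation $f$ with $\langle g,f\rangle=-\vartheta\varepsilon_0$ and $\sum\ell|f|\le\varepsilon_0$; or
- it certifies that $\langle g,f\rangle\ge-\omega_0\vartheta\sum\ell|f|$ for all circulations $f$.

An arc is reported, with its flow, once that flow has changed by $\varepsilon_0/\ell$ since its last report. Initialization costs $m^{1+o(1)}$. An update or a call, with its reports, costs $m^{o(1)}$ amortized.

Put $\delta=10^{-3}$ and $\xi=\delta/120$, and let $n$ be large. We reduce Theorem 1 to $O(1+\log_nC)$ problems of the following kind.

**Problem A.** Given are a network with integer capacities at most $\Delta\le n^4$ and a set $H_0$ of $O(n^{1.95})$ arcs. It is assumed that

$(*)$ if the arcs of $H_0$ leaving $S\subseteq V$ have total capacity at most $\Delta$, then at most $4n^{1.95}$ other arcs leave $S$.

Find $H\supseteq H_0$ with $|H|\le n^{2-4\xi}$ and $F(H)\ge\min(F(E),\Delta)-O(\Delta n^{-\xi})$.

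**Lemma 1.** *Suppose Problem A can be solved with failure probability $O(n^{-3})$, spending $O(n^2)$ expected operations before it ends or fails. Then Theorem 1 holds.*

*Proof.* If $\log C>n\log n$, use [1]. Otherwise consider integer supplies $b$ with sum zero. Define the excess of an integral $f$, $0\le f\le c$, as $\sum_v(b-\operatorname{Div}f)_+(v)$. We minimize it in phases, starting from $f=0$.

Take the residual network of $f$. Attach a new source to the vertices where $b-\operatorname{Div}f$ is positive, and a new sink to those where it is negative, with capacities $|b-\operatorname{Div}f|$. By the max-flow min-cut theorem, the maximum flow value of this network $N$ is the excess of $f$ minus the least possible excess. A phase receives an integer bound $\Delta\ge1$ on this difference and lowers the difference to $O(\Delta n^{-\xi})$. Thus $O(1+\log_nC)=O(n)$ phases reach the minimum.

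Supplies $\pm nC$ at $s,t$ give the value $F(E)$. A second run, with supplies $\pm F(E)$, gives a flow of that value. One search of its residual network checks maximality and yields a minimum cut. We restart if the check fails or if the time exceeds a large fixed multiple of the stated bound. It remains to describe a phase.

Truncate the capacities of $N$ at $\Delta$ and round them down to multiples of $\max(1,\lfloor\Delta/n^3\rfloor)$. This loses $O(\Delta/n)$, and after rescaling $\Delta\le n^4$. Call an arc *light* if $c(e)\le\Delta n^{-1.9}$ and *heavy* otherwise. Keep each light arc with probability $1/\lceil\sqrt n\rceil$, multiplying its capacity by $\lceil\sqrt n\rceil$, and delete the rest. Denote the new capacities by $\tilde c$.

Let $H_0$ consist of the kept light arcs and a sample of the heavy arcs at rate $n^{-0.05}$. A set $S$ as in $(*)$ is left by at most $n^{1.9}$ sampled heavy arcs. Hence $(*)$ holds with high probability, by Chernoff's bound and a union bound over all $S$.

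Put $\lambda=1/\lceil n^{0.15}\rceil$ and $\chi(a)=\min(1,a_+)$. Consider the following coefficient vectors $k$ on the light arcs: the all-ones vector, the indicators of cuts, and
$$k(u,v)=(\varsigma_u-\varsigma_v)\chi(\pi_u-\pi_v),\qquad \varsigma\in\{\pm1\}^V,\quad \pi\in(\lambda\mathbb Z\cap[-n,n])^V.$$
There are $e^{O(n\log n)}$ of them. By Bernstein's inequality, with high probability all satisfy
$$|\langle k,\tilde c-c\rangle|\le\Delta n^{-0.1}.\tag{1}$$
In particular, the maximum flow value has dropped by at most $\Delta n^{-0.1}$. Solve Problem A, and find a maximum flow in $H$ by T1.

Let $d$ be the divergence of the part of this flow on light arcs, and let $W=\sum\tilde c\le2\Delta n^{0.1}$. The function
$$\Psi(\pi)=\sum\tilde c(u,v)\int_0^{\pi_u-\pi_v}\chi\;-\;\langle d,\pi\rangle$$
is at least $-W/2$, because $d$ is routable within $\tilde c$. Start from $\pi=0$ and repeat $\pi\leftarrow\pi-\lambda\operatorname{sign}\nabla\Psi$. A step lowers $\Psi$ by at least $\lambda\|\nabla\Psi\|_1-2\lambda^2W$. Within $\lambda^{-2}$ steps, costing $O(n^{1.8})$ in all, we therefore reach $\|\nabla\Psi\|_1\le4\lambda W$.

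Give every original light arc the flow $c(u,v)\chi(\pi_u-\pi_v)$. By (1), its divergence is within $O(\Delta n^{-0.05})$ of $d$ in the $\ell_1$-norm. Round these flows to integers independently and without bias. With high probability this adds an error $O(n^{1.6})$, which is small because positive light arcs exist only if $\Delta\ge n^{1.9}$. Keep the flow on heavy arcs unchanged, and add the result to $f$. The excess falls by at least $F(H)-O(\Delta n^{-0.05})$. ∎

We now solve Problem A. The algorithm maintains heights on the vertices and keeps most arcs outside $H$ running uphill. An arc that becomes nearly level is moved to $H$, unless a dense set of earlier arcs shows it to be unnecessary. A single potential of size $O(n^2)$ pays for watching all the arcs.

Several ingredients have precedents. Growing a working set of constraints is Clarkson's scheme [12], and the sampling above follows Karger [13]. Arc weights determined by heights occur in [14], stored tangents in [10], and potentials that survive arc insertions in [11]. The count of arcs that ever become short is in the spirit of [15]. Changed arcs are detected by a lazy form of the expander method of [16]. The cores of §3 come from dependent random choice [17].

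**2.** Fix the following parameters:
$$\beta=\tfrac1{50},\quad J=\lceil\delta\log_2n\rceil,\quad\nu=2^{-J},\quad\sigma=\nu^6,\quad Q=\nu^{-4},\quad\eta=\nu^9,\quad\mu=\Delta n^{\xi-2}.$$
Arcs outside $H_0$ are called *outer*. Let $b(s)=\Delta$, $b(t)=-\Delta$, and $b=0$ elsewhere. Write $\operatorname{out}S$ and $\operatorname{in}S$ for the arcs leaving and entering $S$, and put
$$g_A(S)=b(S)-c(A\cap\operatorname{out}S),\qquad D=\max_Sg_E(S)\ge0.$$
Then $\max_Sg_A(S)=(\Delta-F(A))_+$. The number $D$ is used only in the analysis.

A *state* consists of the following data.

a) A multiplier $\tau\in[n^2/\Delta,\;2n^{2+\xi}/\Delta]$.

b) A set $H\supseteq H_0$ and real numbers $x(e)$, $e\in H$. These need not respect the capacities.

c) For each outer arc, an *anchor* $a(e)\in[\nu,1]$ and a *pressure* $q(e)=a(e)^{-1-\beta}+q'(e)\le2Q$. The part $q'\ge0$ never decreases.

d) For each vertex, a *posted height* $p(v)\in[0,1]$ and *coarse heights* $r_j(v)\in[0,1]$, $0\le j<J$.

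Let $\psi$ be the function with $\psi(0)=0$ and $\psi'(z)=\chi(z/n)$. Define
$$\zeta=b-\operatorname{Div}x,\qquad h=\sum_jn2^{-j-2}r_j,\qquad z=\tau\zeta-\operatorname{Div}q-h,\qquad y=\psi'(z).$$
We call $y(v)$ the *height* of $v$. For $e\in H$ put $K_e(x)=k(x)+k(c(e)-x)$, where
$$k(x)=-\mu\ln(1+x/\mu)\quad(x\ge0),\qquad k(x)=-x+x^2/2\mu\quad(x<0).$$
The *length* of $e$ is $\ell_e=\mu/\bigl(\mu+\min(x(e),c(e)-x(e))_+\bigr)$. Finally, put $R=51\sum_ea(e)^{-\beta}$ and define the potential
$$\Phi=\sum_v\psi(z(v))+\tau\sum_{e\in H}K_e(x(e))-\tau D+\sum_{j,v}n2^{-j-3}r_j(v)^2-R.$$

**Lemma 2.** *Let $|H|\le2n^{2-4\xi}$. If $g_H(S)\ge D$, then*
$$\tau(g_H(S)-D)+q(\operatorname{in}S)\le\Phi+R+2n^2.$$
*In particular, $\Phi\ge-R-2n^2$.*

*Proof.* We have $\psi(z)\ge\max(0,z-n/2)$ and $h\le n/2$. Therefore
$$\sum_v\psi(z(v))\ge\tau\bigl(b(S)-x(\operatorname{out}S)+x(\operatorname{in}S)\bigr)+q(\operatorname{in}S)-q(\operatorname{out}S)-n^2.$$
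The definition of $k$ gives $K_e(x)\ge\operatorname{dist}(x,[0,c(e)])-O(\mu\log n)$. Also $\tau\mu|H|\log n=o(n^2)$. Adding $\tau\sum K_e$ to both sides thus lets us replace the first term on the right by $\tau g_H(S)-o(n^2)$.

Since $g_H(S)\ge0$, condition $(*)$ applies and gives $q(\operatorname{out}S)\le8Qn^{1.95}=o(n^2)$. This proves the inequality. For the last assertion, take $S$ with $g_E(S)=D$. ∎

The *rise* of an arc $(u,v)$ is $p(v)-p(u)$. An outer arc has *class* $j$ if $2^{-j-1}\le a(e)<2^{-j}$; the anchor $1$ also belongs to class $0$. With class $j$ we associate
$$\varepsilon=2^{-j},\quad L=20(j+1),\quad\alpha=\frac1{100L},\quad\Lambda=100L^2+1,\quad w=\frac{\varepsilon}{80\Lambda},\quad M=\lceil\varepsilon^8n^2\rceil,\quad d=\lceil M/n\rceil.$$
We add the index $j$ when needed. Note that $d\ge\sqrt n$ and $2^{L-1}\alpha d^2\ge4M$. An arc is *stale* if its rise differs from its anchor by at least $w$.

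All outer arcs are *live* at first, and each may cease to be live once. The multiplier will be increased only in states with the following properties.

P1. There is a function $\pi$ with $|\pi-y|\le\sigma/2$ and $|K_e'(x(e))-\pi(u)+\pi(v)|\le\ell_e/2$ for all $e=(u,v)\in H$. Moreover, $|p-y|\le\sigma$.

P2. Every live arc has rise at least $\nu/4$.

A third property is stated below.

**3. Construction of the subnetwork.** Initially $\tau=n^2/\Delta$, $H=H_0$, $a\equiv1$, and $x,q',r_j$ vanish. Thus $\Phi\le O(n^2)$. An arc joins $H$ with $x(e)=0$.

*Balancing.* This operation restores P1 by changing $x$ and $p$. Add a vertex $o$ and arcs $(v,o)$ carrying $\zeta(v)$. Such an arc has cost $\psi(z(v))/\tau$, derivative $y(v)$, and length $\sigma$. An arc of $H$ has cost $K_e$ and length $\ell_e$.

Every cost has second derivative at most $2\ell^2/\mu$. A length changes by a factor of at most $2$ while the flow moves by $\mu/2\ell$. Apply T2 to this graph with $\vartheta=1/(8\omega_0)$ and $\varepsilon_0=\vartheta\mu/100$. Recompute the length and derivative of each reported arc. Also recompute them for $(v,o)$ whenever $\tau$ changes or $(\operatorname{Div}q+h)(v)$ has drifted by $n^{3/4}$.

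The stored derivatives are then within $\vartheta\ell/4$ of the true ones, also along the next circulation. So each added circulation lowers $\Phi$ by at least $\tau\vartheta\varepsilon_0/2\ge n^{\xi-o(1)}$. We call T2 until it returns a certificate. By linear programming duality, a function $\pi$ as in P1 then exists, normalized by $\pi(o)=0$. Finally, if the stored value of $y(v)$ differs from $p(v)$ by more than $\sigma/2$, we *post* the nearest multiple of $\sigma/8$ as the new $p(v)$.

*Levels.* We keep growing sets $A_1\supseteq\dots\supseteq A_J$ of outer arcs, initially empty. Let $A_0$ contain all outer arcs. An arc *offered* to level $j$ is either *admitted* to $A_j$ or *refused*. Below a constant level $j_0$, chosen later, every offer is accepted.

For $j\ge j_0$ put $\rho=2^{-j/24}$ and $r=\lceil\rho^3n\rceil$. Neighbours in the following description are taken in $A_j$. A vertex is *full* if it has at least $\rho n$ in-neighbours. An ordered pair of vertices is *thin* if they have fewer than $\rho^5n$ common in-neighbours. Let $Y$ be the set of full vertices that lie in no *in-core*. When $|Y|$ reaches $\lceil\rho n\rceil$, we extract a new in-core $Z\subseteq Y$ such that
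$$|Z|\ge\rho^2n/2,\qquad Z\text{ contains at most }18\rho^6n^2\text{ thin pairs}.\tag{2}$$

To find it, take the out-neighbours in $Y$ of a random vertex. Their expected number is at least $\rho|Y|$. The expected number of thin pairs among them is at most $\rho^5|Y|^2\le4\rho^7n^2$. So with probability at least $\rho/2-\rho/4$ the set is large enough and has at most $16\rho^6n^2$ thin pairs. Estimate the number of thin pairs to within $\rho^6n^2$ from $O(\rho^{-12}\log n)$ random pairs. Accept a large enough set if the estimate is at most $17\rho^6n^2$, and otherwise try again. A wrong estimate has probability $O(n^{-4})$ over the whole run. This is the only possible failure, and we exclude it from now on. Property (2) persists as $A_j$ grows.

As soon as a vertex with no *tail label* has $r$ arcs into an in-core $Z$, it receives the tail label $Z$. We fix $r$ of these arcs as its *witnesses*. Reversing all arcs defines out-cores, head labels, and their witnesses.

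For each in-core $Z$ and out-core $Z'$, count the admitted arcs that had tail label $Z$ and head label $Z'$ on admission. An offered arc is refused exactly when its ends have such labels and their count is already at least $\rho^5n^2$.

Some vertices will be *opened*, which means that all their arcs join $H$. Let $\operatorname{top}Z$ be the $\lceil r/4\rceil$-th largest posted height in $Z$, and $\operatorname{bot}Z$ the $\lceil r/4\rceil$-th smallest. The third property is required at every level.

P3. An unopened vertex $u$ with tail label $Z$ has $p(u)\le\operatorname{top}Z+\nu^2$. An unopened vertex $v$ with head label $Z'$ has $p(v)\ge\operatorname{bot}Z'-\nu^2$.

*Renewal of a stale arc.* Let $e$ be live and stale, with rise $\gamma$, and let $A_i$ be the last level containing it. While $i<J$ and $\gamma<2^{-i-1}$, offer $e$ to level $i+1$.

- If $e$ is refused, it ceases to be live and the renewal ends.
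- If $e$ is admitted, increase $i$ by one and add $2^i$ to $q'(e)$.

If $i$ reaches $J$, the arc joins $H$ and ceases to be live. If the arc is still live after the loop, set $a(e)=\gamma$. Thus an arc of class $j$ always belongs to $A_j$.

*Supervision.* Each live arc lies in a common *queue*, in the *pool* of its class, or in a *batch* of its class. Initially all lie in the queue. An arc renewed from a pool or batch goes to the queue if it remains live.

An arc placed in a pool is *owned* by the end that has taken part in fewer placements since that pool was last emptied. The arc is filed at its other end under a *key*. The key is the height that this end would need for the rise to equal the anchor, if the owner stood at its coarse height $r_j$. It is rounded to the nearest multiple of $w$. The arc is *alarmed* if its key differs from the posted height of that end by at least $3w$.

Suppose $|p-r_j|\le w$. Then the latter difference is within $3w/2$ of $|\text{rise}-\text{anchor}|$. Hence every alarmed arc is stale, and every other arc of the pool has $|\text{rise}-\text{anchor}|\le5w$.

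After $M$ placements the pool is emptied into a new batch, and the current posted heights $p^0$ are recorded. Vertex $v$ gets $\omega(v)$ *slots*: one for each of its arcs in the batch, and $d$ empty ones. These weights never change, and $\omega(V)\le4M$. The batch keeps disjoint vertex sets called *pieces*, initially just $V$. Each arc remaining in the batch lies inside a piece. A piece is *stretched* if the displacement $p-p^0$ varies over it by more than $\varepsilon/4$.

*Trial in a stretched piece.* One of the two extreme intervals of displacement of length $\varepsilon/8$ holds at most half the weight of the piece. For $0\le i\le\Lambda$, let $X_i$ consist of the vertices of the piece whose displacement is within $10wi$ of that extreme. An arc between $X_i$ and the complement of $X_{i+1}$ is stale.

If $\omega(X_1)<\alpha d^2$, take $i=0$. Otherwise take $1\le i<\Lambda$ with $\omega(X_{i+1})\le(1+\alpha)\omega(X_i)$. Such an $i$ exists because $(1+\alpha)^{\Lambda-1}\alpha d^2\ge2^L\alpha d^2>4M$. Put $X=X_i$.

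In both cases at most $2\alpha\omega(X)$ arcs of the batch join $X$ to $X_{i+1}\setminus X$. In the first case this follows from $|X_1|<\alpha d$. Consequently at least one of the following holds:

(i) at least $\alpha\omega(X)$ slots of $X$ hold stale arcs;

(ii) at most $3\alpha\omega(X)$ arcs of the batch join $X$ to the rest of the piece.

Choose $v\in X$ with probability proportional to $\omega(v)$. Inspect a random block of $\sqrt n$ cyclically consecutive slots of $v$, and renew the stale arcs found. Then, with probability $\sqrt n/\omega(X)$, test (ii) by scanning all slots of $X$. If (ii) holds, split $X$ off as a new piece and send the cut arcs to the queue. Any resulting piece of weight below $\alpha d^2$ is dissolved, and its arcs also go to the queue.

*The main loop.* Balance, perform the first applicable step below, and repeat.

a) If $|p(v)-r_j(v)|>w_j$ for some $v,j$, set $r_j(v)=p(v)$. Refile the arcs that $v$ owns in pool $j$.

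b) If there are alarmed arcs, renew $\sqrt n$ of them, or all if there are fewer.

c) If the queue is nonempty, take $\sqrt n$ arcs from it, or all if there are fewer. Renew each stale one, and place each that is still live in its pool.

d) If some piece is stretched, perform a trial in it.

e) Suppose a vertex violates P3. If at least $r/4$ of the corresponding witnesses are *marked*, open the vertex. Otherwise at least $r/2$ of them are unmarked and have rise below $-\nu^2$. Find $\sqrt n$ such witnesses by sampling, mark them, and add $Q$ to $q'$ on each.

f) If $\tau\ge n^{2+\xi}/\Delta$, stop and return $H$. Otherwise multiply $\tau$ by $1+\eta$.

An arc is marked at most once, so indeed $q\le2Q$. Pools are emptied only in step c), when no arc is alarmed. Hence at step f) every live arc has $|\text{rise}-\text{anchor}|\le5w+\varepsilon/4\le3\varepsilon/8$. Thus P1–P3 all hold at step f).

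**Lemma 3.** *For $j\ge j_0$, level $j$ has $O(\rho^{-2})$ cores and $|A_j|=O(\rho n^2)$. Consequently $R$ and $\sum_j|A_j|2^{\beta j}$ are $O(2^{\beta j_0}n^2)$. The implied constants do not depend on $j_0$.*

*Proof.* The in-cores are disjoint, as are the out-cores, so (2) bounds their number. The arcs admitted with both labels number $O(\rho^{-4})\cdot\lceil\rho^5n^2\rceil=O(\rho n^2)$.

Now consider the arcs admitted with an unlabelled tail. In total, $O(\rho n^2)$ arcs are admitted before their heads are full. Just before a vertex receives its tail label, or at the end if it never does, it has at most $r$ arcs into each in-core and $O(\rho n)$ arcs into $Y$. This gives $O(\rho n)$ arcs per vertex. Unlabelled heads are symmetric.

The last assertion follows because $\beta<1/24$ and arcs of class $j$ lie in $A_j$. ∎

**Lemma 4.** *The operations affect $\Phi$ as follows.*

1) *Adding an arc to $H$ does not raise it.*

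2) *Step* a) *lowers it by at least $n2^{-j-4}w_j^2$.*

3) *An admission raises it by at most $2$.*

4) *A mark lowers it by at least $\nu^{-2}/2$.*

5) *A change of anchor from class $j$ to class $j'$ lowers it by $\Omega(2^{\beta i}/(i+1)^4)$, where $i=\max(j,j')$.*

*Proof.* Assertion 1) follows from $K_e(0)\le0$. For 2), put $\kappa=2^{-j-2}$ and $\theta=p(v)-r_j(v)$. Since $\psi''\le1/n$ and $\sigma\le|\theta|/8$, the change is at most
$$n\kappa\bigl((p(v)-y(v))\theta-\theta^2/2+\kappa\theta^2/2\bigr)\le-n\kappa\theta^2/4.$$

Steps b)–e) change any height by only $O(Q/\sqrt n)$, so $|p-y|\le2\sigma$ throughout them. Adding $\theta$ to the pressure of an arc of rise $\gamma$ therefore changes $\sum\psi$ by at most
$$\theta\gamma+4\sigma|\theta|+\theta^2/n.$$
This gives 3) and 4).

For 5), let the anchor change from $a$ to $\gamma=\varrho a$. Taking the change in $R$ into account, $\Phi$ falls by at least
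$$a^{-\beta}\bigl[\varrho-1+(\varrho^{-\beta}-1)/\beta\bigr]-o(1).$$
The bracket is strictly convex and has a double zero at $1$. It is asymptotic to $\varrho^{-\beta}/\beta$ at $0$ and is unbounded at infinity. So it is $\Omega\bigl(\min(1,(\varrho-1)^2)\max(1,\varrho^{-\beta})\bigr)$. Staleness gives $|\varrho-1|\ge1/(80\Lambda_j)$, and 5) follows. ∎

We take $j_0$ large enough that $\rho\le10^{-3}$ for $j\ge j_0$. Call a state *regular* if
$$|H|\le2n^{2-4\xi},\qquad\Phi+R+2n^2\le(2^{j_0/2}-1)n^2.$$

**Lemma 5.** *In a regular state satisfying* P1–P3*, the sets $S_\theta=\{v:\pi(v)>\theta\}$ satisfy $g_H(S_\theta)\le D$ for all $\theta$ outside a set of measure $\nu$.*

*Proof.* Let $S=S_\theta$ and $g_H(S)>D$. Since $g_E(S)\le D$, some arc $(u,v)\notin H$ leaves $S$. By P1, $|\pi-p|\le2\sigma$, so by P2 this arc is not live. It was therefore refused at some level $j\ge j_0$, with tail label $Z$ and head label $Z'$. Neither of its ends has been opened.

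Each arc of $A_j$ has pressure at least $2^j$. By Lemma 2 and $(*)$, the number of arcs of $A_j$ crossing $S$ in either direction is at most
$$(2^{j_0/2}-1)2^{-j}n^2+4n^{1.95}\le2^{-j/2}n^2=\rho^{12}n^2.\tag{3}$$

Consider a pair in $Z$ that is separated by $S$ and is not thin. Each of its common in-neighbours gives a crossing arc, and each crossing arc arises from at most $n$ such pairs. By (3) there are at most $\rho^7n^2$ such pairs. Hence
$$|Z\cap S|\,|Z\setminus S|\le19\rho^6n^2.$$
By (2), the smaller part of $Z$ has at most $76\rho^4n\le r/8$ vertices. The same holds for $Z'$. Thus each core lies almost wholly on one side of $S$, which we call its side.

A labelled vertex on the side opposite to its core has at least $r/2$ crossing witnesses. By (3), there are at most $2\rho^9n$ such vertices for tail labels, and as many for head labels. Suppose $Z$ and $Z'$ had opposite sides. Then at least $(\rho^5-4\rho^9)n^2$ of the arcs counted for $(Z,Z')$ would cross, contrary to (3). So they have the same side.

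If that side is $V\setminus S$, then at most $r/8$ vertices of $Z$ lie in $S$, so $\theta\ge\operatorname{top}Z-2\sigma$. On the other hand $u\in S$, and P3 gives $\theta<\operatorname{top}Z+\nu^2+2\sigma$. If the common side is $S$, the same argument with $v$ confines $\theta$ to an interval of the same length near $\operatorname{bot}Z'$. There are $O(\nu^{-1/12})$ cores in all, so these intervals have total length less than $\nu$. ∎

**Lemma 6.** *In a regular state, step* f) *raises $\Phi$ by $O(\eta n^{2-2\xi})$.*

*Proof.* The step adds $\eta\tau\zeta$ to $z$. We have $|\operatorname{Div}q+h|\le5nQ$ at every vertex. If $|z(v)|\ge10nQ$, then $\psi$ is linear along the move at $v$. At any other vertex the move is $O(\eta nQ)$. Hence the increase of $\Phi$ is at most
$$\eta\tau\Bigl(\langle y,\zeta\rangle+\sum K_e-D\Bigr)+O(\eta^2Q^2n^2).\tag{4}$$

Regularity gives $\sum\psi(z(v))=O(\tau\Delta)$, and therefore $\sum z(v)_+=O(\tau\Delta)$. As $\sum\zeta(v)=0$, it follows that $\tau\|\zeta\|_1=O(n^2Q)$. Replacing $y$ by $\pi$ in (4) thus costs $O(\eta\sigma Qn^2)$.

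Let $e=(u,v)\in H$ and $\theta_e=\pi(u)-\pi(v)$. By P1, $|K_e'|\le2$. This forces $-2\mu\le x(e)\le c(e)+2\mu$, and hence $K_e=O(\mu)$. If $\theta_e>0$ and $\bar x=c(e)-x(e)>0$, then
$$\theta_e\le K_e'+\ell_e/2\le\tfrac32\,\mu/(\mu+\bar x).$$
The case $\theta_e<0$, $x(e)>0$ is symmetric. In every case, therefore, $x(e)\theta_e\ge c(e)(\theta_e)_+-\frac32\mu$. Summing over $H$ gives
$$\langle\pi,\zeta\rangle\le\langle\pi,b\rangle-\sum_{e\in H}c(e)(\theta_e)_++O(\mu|H|)=\int g_H(S_\theta)\,d\theta+O(\mu|H|).$$

The integrand vanishes outside $[-\sigma,1+\sigma]$ and never exceeds $\Delta$. By Lemma 5 the integral is at most $D+O(\nu\Delta)$. So (4) is $\eta\cdot O(\nu\tau\Delta+\tau\mu|H|+\sigma Qn^2+\eta Q^2n^2)$, and each of the four terms is $O(n^{2-2\xi})$. ∎

**Theorem 2.** *For a sufficiently large constant $j_0$, all states are regular, and the decreases of $\Phi$ sum to $O(n^2)$. The returned set $H$ solves Problem A.*

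*Proof.* Suppose all states before some operation were regular. There are $O(\eta^{-1}\log n)$ steps f), and by Lemma 6 they raise $\Phi$ by $o(n^2)$ in total. The only other increases come from admissions. By Lemmas 3 and 4,
$$\Phi+R+2n^2\le O(2^{\beta j_0})n^2+o(n^2),$$
where the first constant does not depend on $j_0$. For large $j_0$ this gives the second condition of regularity. With the lower bound of Lemma 2, it also shows that the decreases of $\Phi$ sum to $O(n^2)$.

By Lemma 4, there are therefore $O(\nu^2n^2)$ marks. An opened vertex has at least $\nu^{1/8}n/4$ marked arcs, so openings add $O(\nu n^2)$ arcs to $H$. Level $J$ adds $O(\nu^{1/24}n^2)$ arcs. Thus $|H|=O(n^{2-5\xi})$, and regularity persists.

At the end, apply Lemma 2 to a set maximizing $g_H$. It gives
$$(\Delta-F(H))_+\le(\Delta-F(E))_++O(n^2/\tau),$$
and $n^2/\tau\le\Delta n^{-\xi}$. ∎

**4. Estimate of the running time.** Below, every exponent $O(\delta)$ is at most $50\delta$. Anchors are multiples of $\sigma/8$, so their powers can be read from a table. Storing these powers to within $n^{-10}$ changes each estimate of Lemma 4 by $o(1)$. Regularity keeps $x$, and hence all data passed to T2, polynomially bounded.

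*Renewals.* Assign to a renewal the larger of the old and new classes of the arc, say $i$. By Theorem 2 and Lemma 4, the changes of anchor satisfy $\sum2^{\beta i}/(i+1)^4=O(n^2)$. A renewal that does not change the anchor occurs at most once per arc, and that arc lies in $A_i$. With Lemma 3 this gives
$$\sum_{\text{renewals}}(i+1)=O(n^2).\tag{5}$$

An offer takes constant time. When a core is extracted, we scan the lists of arcs of $A_j$ at its vertices to update the label counters. These tasks cost $O(\sum_j|A_j|)=O(n^2)$. Finding and testing the cores, with the adjacency matrix, costs $n^{1+O(\delta)}$ in expectation.

*Batches.* A piece of a batch has weight between $\alpha d^2$ and $4M$, and a set split off has at most half the weight of its piece. So each vertex is split off at most $L$ times, and the sets split off have total weight at most $4LM$. Splits therefore return at most $12\alpha LM$ arcs to the queue.

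A dissolved piece $X$ has fewer than $\alpha d$ vertices, so it contains at most $\alpha\omega(X)$ arcs. Altogether fewer than $M/2$ arcs of a batch return to the queue without a renewal.

Let $P_j$ be the number of placements in pool $j$. There are at most $P_j/M$ batches of class $j$, so such returns account for at most $P_j/2$ placements. Every other placement follows a renewal or is the first placement of its arc. By (5), $\sum_j(j+1)P_j=O(n^2)$. In particular, there are $n^{O(\delta)}$ batches and pieces in all. Creating a batch costs $O(M)$.

*Trials.* Keep the vertices of each piece in a search tree ordered by displacement, with sums of weights. A trial then costs $O(\sqrt n)$ in expectation, apart from its renewals. In case (i) it makes at least $\alpha\sqrt n$ renewals in expectation. In case (ii) the expected weight split off is $\sqrt n$. Summing these conditional expectations, the number $T_j$ of trials in class $j$ satisfies
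$$\sqrt n\,\mathbb E\,T_j\le\mathbb E\bigl[N_j/\alpha+4LP_j\bigr],$$
where $N_j$ counts the renewals of arcs of class $j$. By (5), all trials together cost $O(n^2)$.

*Pools.* A vertex owns $O(\sqrt M)$ arcs of a pool. Indeed, after it has taken part in $\sqrt M$ placements, it acquires arcs only to vertices that have done the same. There are at most $2\sqrt M$ of those.

By Lemma 4, step a) occurs $O(n\varepsilon^{-3}(j+1)^4)$ times for class $j$. Each occurrence refiles $O(\varepsilon^4n)$ arcs. The total is $O\bigl(n^2\sum_j2^{-j}(j+1)^4\bigr)=O(n^2)$. Arcs with a common key at a vertex are kept in one list. So the nonempty alarmed lists can be maintained in constant time per arc operation and $O(1/w)$ time per posting.

*Balancing and postings.* Each added circulation lowers $\Phi$ by $n^{\xi-o(1)}$, so there are $n^{2-\xi+o(1)}$ of them. Each changes $z$ by at most $\tau\mu/\sigma$ in the $\ell_1$-norm. There are also:

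- $O(n^2)$ changes of pressure, each at most $2Q$;
- $n^{1+O(\delta)}$ steps a), each changing one height by at most $1$;
- $n^{O(\delta)}$ steps f), each changing every height by $O(\eta Q)$.

Thus the total variation of all heights is $n^{1+O(\delta)}$, and so is the number of postings. A posting updates the trees of the pieces, the ordered sets needed for P3, and the alarms, in $n^{O(\delta)}$ operations. Apart from reports, T2 receives $|H|$ insertions and $n^{5/4+O(\delta)}$ other updates.

There are $O(n^{3/2})$ steps d) and e) in expectation. There are also $O(n^{3/2})$ steps b) and c) that handle $\sqrt n$ arcs. A shorter step b) removes all alarms, and new ones require a posting or a step a). A shorter step c) empties the queue, which only steps b) and d) refill. So the main loop makes $O(n^{3/2})$ steps in expectation. Selecting a step costs $n^{O(\delta)}$, and each step needs one certifying call of T2. All of this work is $o(n^2)$.

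Problem A is therefore solved in $O(n^2)$ expected operations, and Theorem 1 follows from Lemma 1. ∎

For real capacities and $0<\epsilon<1$, suppose that arithmetic and taking integer parts have unit cost. Find the largest bottleneck capacity $B$ of an $s$–$t$ path in $O(n^2)$ operations. Truncate the capacities at $n^2B$ and round them down to multiples of $\epsilon B/n^2$. Theorem 1 then gives a flow of value at least $(1-\epsilon)F(E)$ in $O(n^2(1+\log_n(1/\epsilon)))$ expected operations. We do not obtain an exact $O(n^2)$ algorithm for arbitrary real capacities.
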